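# How Many Quadratic Supply Rates Does a Group Need? Sharp Limits of Non-Iterative Dissipativity Analysis of Spreading Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hierarchical dissipativity analysis of an epidemic network avoids iteration by having each group of nodes fix a quadratic supply rate before the inter-group contacts are considered. A natural way to reduce the resulting conservatism is to let each group fix a list of $m$ supply rates, which the network level combines with nonnegative multipliers. We determine what such lists can achieve. We consider directed SIS networks whose groups have at most $n$ entry nodes, at most $n$ exit nodes, and any number of interior nodes. Supply rates are static and quadratic, with a negative semidefinite output block. Lists have loss $\kappa$ if they certify every network whose inter-group contacts are more than a factor $\kappa$ below the epidemic threshold. We prove that the optimal loss is infinite for $m<n$, exactly $\sqrt n$ for $m=n$, and asymptotic to $\big(1-(n/m)^{2/(n-1)}\big)^{-1/2}$ as $m/n\to\infty$. For a fixed loss $\kappa>1$, a list of $(1-\kappa^{-2})^{-n/2}$ supply rates is necessary and sufficient, up to factors polynomial in $n$. This exponential rate is unchanged if the sign condition is dropped. It also holds for groups without interior nodes when the supply rates have diagonal blocks. The proofs rest on matching exponential bounds for covering the probability simplex in $\chi^2$-divergence.

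**Index Terms—** Dissipativity, Spreading Processes, Compositional Analysis, Fundamental Limits, Divergence Covering.

## I. Introduction

Large contact networks are usually organized into groups, such as schools, towns or regions. It is desirable to analyze each group once and then decide which contacts between groups can be tolerated. Dissipativity theory [1], [2] supports this division of work. Each group reports a supply rate, and a Linear Matrix Inequality (LMI) tests the reports against the interconnection.

She and Hale [3] applied this idea to Susceptible-Infected-Susceptible (SIS) networks. Welikala, Lin and Antsaklis [4] developed it into a design procedure that moves from nodes to groups to the network in one pass. In their procedure, each group chooses one quadratic supply rate without using the inter-group matrix, and the network level can only rescale it. Local necessary conditions guide this choice, but the stability margin given up by choosing early is not quantified.

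Two remedies are known. The first is to negotiate the supply rates between levels, as in Meissen et al. [5], which brings back the iteration that [4] avoids. The second is to prepare several supply rates per subsystem and let the network level take conic combinations [6]. This preserves both the single pass and the LMI format. It raises two questions:

- **(Q1)** How much of the true margin can the best list of a given length recover?
- **(Q2)** How long must a list be to recover a fixed fraction of it?

Existing results do not answer these questions. For positive systems, diagonal quadratic certificates are exact when the whole system is known [7], [8], and linear supply rates give exact compositional tests [9], [10]. Neither fact concerns quadratic supply rates fixed in advance. Peng and Liu [11] recently studied the conservatism that arises when different systems produce the same report, and how it falls as a report is enriched within a budget. The obstruction found here is different. A group's $n\times n$ static gain matrix already carries all the information needed, yet exponentially many quadratic supply rates are required to make that information usable by the LMI.

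Our contributions are as follows. They concern directed networks and static quadratic supply rates. Unless stated otherwise, output blocks are negative semidefinite, and groups have at most $n$ entries, at most $n$ exits, and possibly interior nodes.

1. We show that $n$ supply rates per group are needed for any finite loss, and that the optimal loss with exactly $n$ is $\sqrt n$ (Th. 1).
2. We answer Q2 up to polynomial factors: a fixed loss $\kappa$ takes $(1-\kappa^{-2})^{-n/2}$ supply rates, with or without the sign condition (Th. 1). The lower bound allows full blocks and arbitrary storage functions, and its hard group is a directed path with unit rates.
3. We answer Q1 with the sharp constant as $m/n\to\infty$ (Th. 2). For $1\ll\ln(m/n)\ll n$, the optimal loss is asymptotic to $\sqrt{n/(2\ln(m/n))}$.
4. For groups without interior nodes, as in [4], we prove exponential lower bounds when either the supply rates or the quadratic storage functions are diagonal (Th. 3). The design problem of [4] can then be infeasible for a nominal network that needs no redesign (Co. 2).

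The proofs reduce the control problem to covering the simplex in $\chi^2$-divergence. Covers in Kullback–Leibler divergence were studied by Tang [12], who used a random construction based on $\chi^2$-divergence and a modified Jeffreys prior, and by Compton et al. [13]. Our upper bound also samples from the Jeffreys prior, and evaluates the covering probability exactly through Lévy's stable law. We are not aware of an earlier determination of the exact exponent for $\chi^2$ covers at every radius, or of the moment inequality that gives our lower bound.

Section II introduces groups and dissipativity, and Section III proves the covering bounds. Section IV formulates the problem, which Section V solves. Section VI gives numerical values, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\mathbb N_n\triangleq\{1,\dots,n\}$. The symbols $\le$ and $\preceq$ denote the element-wise and semidefinite orders, $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, and $e_i$ is a coordinate vector. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms. For signals, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $\mathcal L_2$ norm and inner product. The simplex is $\Delta_n\triangleq\{v\in\mathbb R^n_{\ge0}:|v|_1=1\}$, and $(a)_k\triangleq a(a+1)\cdots(a+k-1)$.

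Throughout, $n\ge2$. For $K>1$, define

$$
D_n(K)\triangleq\Big(1-\frac1K\Big)^{-\frac{n-1}2},\qquad 
F_n(K)\triangleq\sqrt{\frac Kn}\left(\frac{1-1/n}{1-1/K}\right)^{\frac{n-1}2}.
$$

We have $F_n(n)=1$ and $\frac{d}{dK}\ln F_n=\frac{K-n}{2K(K-1)}$. Together with $(1-1/n)^{n-1}\ge1/e$, this gives

$$
F_n(K)>1\ \text{ for }1<K<n,\qquad F_n(K)\ge\sqrt{\tfrac{K}{en}}\,D_n(K).\tag{1}
$$

### B. Groups and Dissipativity

**Definition 1.** A *group* is an SIS system

$$
\dot x=-\Gamma x+(I-\operatorname{diag}(x))(Bx+Eu),\qquad y=Cx,\tag{2}
$$

with $0\le x\le\mathbf 1$ and $u\ge0$. Here $\Gamma=\operatorname{diag}(\gamma_k)$ contains positive recovery rates, and $B\ge0$ contains the intra-group transmission rates. The columns of $E$ are distinct coordinate vectors, which mark the *entries*. The columns of $C^\top$ likewise mark the *exits*. Nodes that are neither are *interior*. We require that every node be reachable from an entry and that $B-\Gamma$ be Hurwitz. The *static gain* is

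$$
G\triangleq C(\Gamma-B)^{-1}E\ge0 .
$$

The groups in [4] have $E=C=I$.

**Definition 2.** Let $X=X^\top=[X^{kl}]_{k,l\in\mathbb N_2}$ and

$$
S(u,y)\triangleq u^\top X^{11}u+2u^\top X^{12}y+y^\top X^{22}y .
$$

The supply rate $S$ is *valid* for a group if there is a continuously differentiable storage function $V\ge0$, with $V(0)=0$, such that $\dot V\le S(u,y)$ for all $0\le x\le\mathbf 1$ and $u\ge0$. It is *admissible* if, in addition, $X^{22}\preceq0$.

We identify $S$ with $X$. The next standard fact lets us test validity on the linearization.

**Lemma 1.** Let $S$ be valid, let $u\ge0$ be continuous, and let $y$ be the output of $\dot x=(B-\Gamma)x+Eu$ with $x(0)=0$. Then $\int_0^TS(u,y)\,dt\ge0$ for all $T$. In particular, every constant $u\ge0$ satisfies $u^\top X^{11}u\ge0$ and $S(u,Gu)\ge0$.

*Proof:* Apply the input $su$, with $s>0$, to (2) from $x(0)=0$, and call the state $x^s$. Since $V\ge0$ and $V(0)=0$, we have $\int_0^TS(u,Cx^s/s)\,dt\ge0$. The function $z=x^s/s$ solves
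$$\dot z=-\Gamma z+(I-s\operatorname{diag}(z))(Bz+Eu),$$
so it converges uniformly on $[0,T]$ to the linear response as $s\to0$. For the last two claims, take $u$ constant, divide by $T$, and let $T\to0$ or $T\to\infty$. ∎

## III. Covering the Simplex

This section establishes the geometric bounds used in Section V.

**Definition 3.** A finite family $q_1,\dots,q_m\in\mathbb R^n_{>0}$ with $|q_r|_1\le1$ is a *$K$-cover* of $\Delta_n$ if

$$
\min_r\sum_{j}\frac{v_j^2}{q_{rj}}\le K|v|_1^2\qquad\text{for all }v\ge0 .
$$

When $v$ and $q_r$ are probability vectors, the sum equals $1+\chi^2(v\|q_r)$. The single vector $\mathbf 1/n$ is an $n$-cover.

### A. A Lower Bound

**Proposition 1.** If $1<K\le n$, every $K$-cover of $\Delta_n$ satisfies $\sum_r|q_r|_1\ge F_n(K)$.

*Proof:* The covering property implies

$$
\exp\Big(-\frac{K|v|_1^2}{4}\Big)\le\sum_r\prod_j\exp\Big(-\frac{v_j^2}{4q_{rj}}\Big)\qquad\text{for all }v\ge0.\tag{3}
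$$

Define measures on $[0,\infty)$ as follows. Let $\lambda_0$ be the unit mass at $0$, and let $\lambda_a(ds)=s^{2a-1}ds/(2a-1)!$ for integers $a\ge1$. The Laplace transform of $\lambda_a$ at $\beta>0$ is $\beta^{-2a}$, so $\lambda_a*\lambda_b=\lambda_{a+b}$. Direct integration gives

$$
\int e^{-s^2/(4q)}\,\lambda_a(ds)=\frac{4^a\,a!}{(2a)!}\,q^a=\frac{q^a}{(1/2)_a}.
$$

Fix $k\ge1$ and nonnegative integers $\alpha_1,\dots,\alpha_n$ with sum $k$. Integrate (3) against $\lambda_{\alpha_1}\otimes\dots\otimes\lambda_{\alpha_n}$. The image of this measure under $v\mapsto|v|_1$ is $\lambda_k$, so

$$
\frac{K^{-k}}{(1/2)_k}\le\sum_r\prod_j\frac{q_{rj}^{\alpha_j}}{(1/2)_{\alpha_j}} .
$$

Multiply by $\prod_j(1/2)_{\alpha_j}/\alpha_j!$ and sum over all such $\alpha$. These weights sum to $(n/2)_k/k!$, the coefficient of $z^k$ in $(1-z)^{-n/2}$. Applying the multinomial theorem on the right yields

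$$
\frac{(n/2)_k}{(1/2)_k}\,K^{-k}\le\sum_r|q_r|_1^k\le\mu,\qquad \mu\triangleq\sum_r|q_r|_1.\tag{4}
$$

The case $k=1$ gives $\mu\ge n/K\ge1$. Hence $(n/2)_kK^{-k}\le\mu\,(1/2)_k$ holds for $k=0$ as well. Multiplying by $z^k/k!$, with $z\in[0,1)$, and summing over $k\ge0$ gives

$$
\mu\ge(1-z)^{1/2}(1-z/K)^{-n/2}.
$$

At $z=(n-K)/(n-1)$, the right side equals $F_n(K)$. ∎

We will use this bound in the following form.

**Corollary 1.** Let $1<K\le n$. Suppose that finitely many $a_r\in\mathbb R^n$ and $0\le c_r\le\bar c_r$ satisfy

$$
\sum_ja_{rj}v_j^2\ge\bar c_r\ \ \text{ for all }v\in\Delta_n,\qquad\sum_{r:\,c_r>0}\frac{c_r}{\bar c_r}<F_n(K).
$$

Then some $v\in\Delta_n$ satisfies $\sum_ja_{rj}v_j^2\ge Kc_r$ for all $r$.

*Proof:* Indices with $c_r=0$ impose no condition. For the others, $a_{rj}\ge\bar c_r>0$, and minimizing over $\Delta_n$ gives $(\sum_j1/a_{rj})^{-1}\ge\bar c_r$. Thus $q_{rj}\triangleq c_r/a_{rj}$ satisfies $|q_r|_1\le c_r/\bar c_r\le1$. If no suitable $v$ existed, these vectors would form a $K$-cover, contradicting Prop. 1. ∎

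### B. A Matching Upper Bound

We use the $\varepsilon$-net theorem [14], [15] for half-spaces. There is an absolute constant $C_0$ with the following property. For every probability measure on $\mathbb R^n$ and every $\sigma\in(0,1]$, a sample of $\lfloor C_0(n/\sigma)\ln(2/\sigma)\rfloor$ independent points meets, with positive probability, all closed half-spaces of measure at least $\sigma$.

**Proposition 2.** For every $K>1$, there is a $K$-cover of $\Delta_n$ with at most $C_0n^2D\ln(2nD)$ elements, where $D=D_n(K)$.

*Proof:* Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and put $\theta=Z/|Z|$ and $q_j=\theta_j^2$. Fix $v\in\Delta_n$, and let $Y=(\sum_jv_j^2/q_j)^{-1}$. By the Cauchy–Schwarz inequality, $0\le Y\le1$.

The variable $1/Z_j^2$ has Lévy's stable law, so $\mathbb E\,e^{-s/(2Z_j^2)}=e^{-\sqrt s}$ for $s\ge0$ [16]. Since $\sum_jv_j=1$, the sum $\sum_jv_j^2/Z_j^2$ has the law of $1/Z_1^2$. Thus $|Z|^2Y$ and $|Z|^2\theta_1^2$ have the same law. As $|Z|$ is independent of $\theta$, the bounded variables $Y$ and $\theta_1^2$ have the same moments, and hence the same law.

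The density of $|\theta_1|$ is proportional to $(1-s^2)^{(n-3)/2}$ on $(0,1)$. Therefore

$$
\mathbb P\Big(\sum_j\frac{v_j^2}{q_j}\le K\Big)
\ge\mathbb E\big[|\theta_1|\,;\,\theta_1^2\ge 1/K\big]
=\frac{\mathbb E|\theta_1|}{D}\ge\frac{\mathbb E\,\theta_1^2}{D}=\frac1{nD}.
$$

For each $v$, the event on the left says that the point $(1/q_j)_j$ lies in a closed half-space. Apply the $\varepsilon$-net theorem with $\sigma=1/(nD)$. ∎

## IV. Problem Formulation

### A. Spreading Network Model

A *network* consists of finitely many groups, indexed by $g$, and a relation $u=My$ between their stacked inputs and outputs. The inter-group matrix $M\ge0$ has zero diagonal blocks. Let $\mathbf G\triangleq\operatorname{diag}(G_g)$ and

$$
\mathcal R\triangleq\rho(\mathbf GM).
$$

The linearization at the infection-free state is Hurwitz if and only if $\mathcal R<1$, and that state is then globally stable [10], [17]. Scaling $M$ scales $\mathcal R$ by the same factor. Thus $1/\mathcal R$ is the true margin of the inter-group contacts.

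### B. Certification from Lists

**Definition 4.** Suppose that each group $g$ has a list of valid supply rates $S_{g,r}$. The network is *certified* if there are multipliers $p_{g,r}\ge0$ such that

$$
\sum_{g,r}p_{g,r}\,S_{g,r}\big((My)_g,y_g\big)<0\qquad\text{for all real }y\ne0.\tag{5}
$$

A *scheme of size $m$* assigns a list of at most $m$ admissible supply rates to every group with at most $n$ entries and at most $n$ exits. The list may depend on the group's own dynamics in any way, but on nothing else. The scheme *has loss $\kappa$* if it certifies every network of such groups with $\mathcal R<1/\kappa$.

**Problem 1.** For $\kappa>1$, find the least size $m^*(n,\kappa)$ of a scheme with loss $\kappa$. Equivalently, find
$$\kappa^*(n,m)\triangleq\inf\{\kappa>1:m^*(n,\kappa)\le m\}.$$

**Remark 1.** The procedure of [4], started from valid node supply rates, uses lists of length one. Its group LMI forces $X^{11}\succ0$ and $X^{22}\prec0$, with a storage function that is a weighted sum of squared node states. Its network LMI implies (5), by a Schur complement on the first and third block rows. Lower bounds for (5) therefore apply however the local objectives are tuned.

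**Remark 2.** The recovery rates in [4] may vary within intervals. Our results carry over with $\Gamma$ containing the lower endpoints. The lower bounds need only these constant rates, and the storage functions in the upper bound are nondecreasing in every state.

## V. The Trade-off Between List Size and Loss

### A. Constructing Lists from Covers

We first attach a supply rate to each exit and each element of a cover. The storage function uses the familiar ratio of a left and a right positive vector [7], [8]. If a group has fewer than $n$ entries, we pad $G$ with zero columns.

**Lemma 2.** For every exit $i$ and every $q\in\mathbb R^n_{>0}$ with $|q|_1\le1$, the supply rate

$$
S_{i,q}(u,y)\triangleq\sum_j\frac{G_{ij}^2}{q_j}u_j^2-y_i^2\tag{6}
$$

is admissible, with a diagonal quadratic storage function.

*Proof:* Let $o$ be the node at exit $i$, and let $z^\top=e_o^\top(\Gamma-B)^{-1}$. Then $(z^\top E)_j=G_{ij}$, and $z_k>0$ exactly when $o$ is reachable from $k$. Put $\mathcal K=\{k:z_k>0\}$ and $\mathcal J=\{j:G_{ij}>0\}$. Nodes in $\mathcal K$ receive infection only from nodes in $\mathcal K$ and inputs in $\mathcal J$.

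Let $\bar u_j=q_j/G_{ij}$ for $j\in\mathcal J$ and $\bar u_j=0$ otherwise. Let $\xi=(\Gamma-B)^{-1}E\bar u$. Each node of $\mathcal K$ is reachable from an entry, which must lie in $\mathcal J$. Hence $\xi_k>0$ on $\mathcal K$. Also, $\xi_o=\sum_{j\in\mathcal J}q_j\le1$.

Take $V=\sum_{k\in\mathcal K}z_kx_k^2/\xi_k$, and write $s_k=x_k/\xi_k$ and $\sigma_j=u_j/\bar u_j$. With sums over $k,l\in\mathcal K$ and $j\in\mathcal J$,

$$
\begin{aligned}
\dot V&\le2\sum_kz_ks_k\Big(-\gamma_k\xi_ks_k+\sum_lB_{kl}\xi_ls_l+\sum_jE_{kj}\bar u_j\sigma_j\Big)\\
&\le\sum_kz_k\Big(-\gamma_k\xi_ks_k^2+\sum_lB_{kl}\xi_ls_l^2+\sum_jE_{kj}\bar u_j\sigma_j^2\Big)\\
&=-\frac{y_i^2}{\xi_o}+\sum_j\frac{G_{ij}^2}{q_j}u_j^2\ \le\ S_{i,q}(u,y).
\end{aligned}
$$

The first step uses $1-x_k\le1$. The second uses $2ab\le a^2+b^2$ and $\Gamma\xi=B\xi+E\bar u$. The third uses $z^\top(\Gamma-B)=e_o^\top$. ∎

**Proposition 3.** If $\mathcal Q$ is a $\kappa^2$-cover of $\Delta_n$, then the lists $\{S_{i,q}: i\text{ an exit},\ q\in\mathcal Q\}$ form a scheme of size $n|\mathcal Q|$ with loss $\kappa$.

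*Proof:* Let $\mathcal R<1/\kappa$. The positive vector $\zeta=(I-\kappa\mathbf GM)^{-1}\mathbf 1$ satisfies $\kappa\mathbf GM\zeta<\zeta$. Put $\bar u=M\zeta$. Below, $i$ and $l$ range over all exits of the network, and $j$ ranges over the entries of the group containing $i$.

For each $i$, the covering property applied to $v_j=G_{ij}\bar u_j$ gives $q^i\in\mathcal Q$ with

$$
\sum_j\frac{G_{ij}^2\bar u_j^2}{q^i_j}\le\kappa^2(\mathbf GM\zeta)_i^2<\zeta_i^2.\tag{7}
$$

By the Cauchy–Schwarz inequality, $(My)_j^2\le\bar u_j\sum_lM_{jl}y_l^2/\zeta_l$. Thus, when $u=My$,

$$
S_{i,q^i}\le\sum_lH_{il}y_l^2-y_i^2,\qquad H_{il}\triangleq\sum_j\frac{G_{ij}^2\bar u_jM_{jl}}{q_j^i\zeta_l}\ge0 .
$$

By (7), $\sum_lH_{il}\zeta_l^2<\zeta_i^2$ for every $i$, so $\rho(H)<1$. The multipliers $p^\top=\mathbf 1^\top(I-H)^{-1}\ge0$ then give $\sum_ip_iS_{i,q^i}\le-|y|^2$. ∎

### B. Networks That Defeat Short Lists

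The supply rates (6) have diagonal blocks and no cross terms. We now show that general supply rates cannot do substantially better. For a supply rate $X$, write

$$
a_j\triangleq X^{11}_{jj},\qquad b_{ji}\triangleq X^{12}_{ji},\qquad c_i\triangleq-X^{22}_{ii},
$$

and put $\bar a=\sum_ja_j$, $\bar b=\sum_{j,i}|b_{ji}|$ and $\bar c=\sum_ic_i$. If $X$ is valid, then $a_j\ge0$ by Lm. 1.

Given a group with $n$ entries, an exit $i$, and weights $\omega\in\mathbb R^n_{\ge0}$, define the network $\Sigma(i,\omega)$ as follows. It has $n+1$ copies of the group, indexed modulo $n+1$. Exit $i$ of copy $g$ infects entry $j$ of copy $g+j$ at rate $\omega_j$.

The nonzero columns of $\mathbf GM$ correspond to the copies of exit $i$. The principal submatrix on these exits has constant row sums, so

$$
\mathcal R=\sum_jG_{ij}\omega_j.\tag{8}
$$

**Lemma 3.** Define the linear functionals

$$
\ell_1(X)\triangleq\sum_j\omega_j^2a_j-c_i,\qquad\ell_2(X)\triangleq S(\omega,\mathbf 1).
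$$

If a list used by all copies certifies $\Sigma(i,\omega)$, then for each $\tau\ge0$ it contains an $X$ with $\ell_1(X)+\tau\ell_2(X)<0$.

*Proof:* Let $X_g=\sum_rp_{g,r}X_r$. Evaluate (5) at the indicator of exit $i$ of copy $g$. Copy $g$ has zero input, while copy $g+j$ has input $\omega_je_j$ and zero output. Summing these inequalities over $g$ gives $\sum_g\ell_1(X_g)<0$. Evaluating (5) at $y=\mathbf 1$ gives $\sum_g\ell_2(X_g)<0$. The claim follows because $p_{g,r}\ge0$. ∎

**Proposition 4.** For every $\kappa>1$, $m^*(n,\kappa)\ge n$.

*Proof:* Take the group made of $n$ disjoint two-node paths with unit recovery and transmission rates. Entry $j$ is the first node of path $j$ and exit $j$ is the second, so $G=I$.

Fix $i$ and let $\omega=s(\mathbf 1-e_i)$. By (8), $\mathcal R=0$, so $\Sigma(i,\omega)$ must be certified for every $s>0$. Apply Lm. 3 with $\tau=0$ and let $s\to\infty$. The list is finite, so it contains a supply rate with $c_i>0$ and $a_j=0$ for all $j\ne i$.

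This supply rate has $a_i>0$. Otherwise, Lm. 1 would give $2b_{ii}\langle u_i,y_i\rangle\ge c_i\|y_i\|^2$ for every pulse applied at entry $i$ alone. The impulse response is $te^{-t}$. For pulses of unit integral and vanishing width, the left side tends to $0$ and the right side tends to $c_i/4$, a contradiction.

The supply rates found for different $i$ are therefore distinct. ∎

**Remark 3.** This proof also shows that no finite lists with $X^{11}\succ0$ have finite loss. That is why Def. 2 does not impose the strict signs of Rm. 1.

The main construction uses a long path as an approximate delay line. Pulses that enter at different times can then add up at an exit while being orthogonal as inputs. This neutralizes the off-diagonal entries of $X$.

Fix $0<\varepsilon\le1/n$ and $d\in\{1,n\}$, and set

$$
\eta\triangleq\frac{\varepsilon^3}{40n^2},\qquad\Lambda\triangleq\Big\lceil\frac{81n^2}{\eta^2}\Big\rceil .
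$$

Let $\mathcal P_d$ be the directed path on the nodes $1,\dots,(2n-1)\Lambda$, with all recovery and transmission rates equal to one. Entry $j\in\mathbb N_n$ is node $(j-1)\Lambda+1$, and exit $i\in\mathbb N_d$ is node $(n+i-1)\Lambda$. The path has $O(n^7\varepsilon^{-6})$ nodes, and every entry of $G$ equals one.

**Lemma 4.** Let $X$ be valid for $\mathcal P_d$. If $X^{22}\preceq0$, then

$$
\sum_ja_jv_j^2\ge\bar c-\eta(\bar b+\bar c)\qquad\text{for all }v\in\Delta_n,\tag{9}
$$

$$
b_{ji}\ge-a_j-\eta\bar b\qquad\text{for all }j,i.\tag{10}
$$

If $d=1$ and $X^{22}>0$, then $b_{j1}\ge-2(a_j+X^{22})$ for all $j$.

*Proof:* Let $\phi_k(t)=\sqrt{2/\Lambda}\,\sin(\pi(t/\Lambda-k))$ on $[k\Lambda,(k+1)\Lambda]$, and let it vanish elsewhere. These functions are continuous, nonnegative and orthonormal, and $\|\dot\phi_k\|=\pi/\Lambda$.

The linearized transfer function from entry $j$ to exit $i$ is $(1+s)^{-L}$, with $L=(n+i-j)\Lambda\le2n\Lambda$. Its response to $\phi_k$ is $\mathbb E\,\phi_k(\cdot-T)$, where $T$ is a Gamma variable with mean and variance $L$. The $\mathcal L_2$ distance from this response to $\phi_{k+n+i-j}$ is at most

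$$
\frac\pi\Lambda\,\mathbb E|T-L|\le\delta\triangleq\pi\sqrt{2n/\Lambda}.
$$

The choice of $\Lambda$ gives $2\sqrt n\,\delta\le\eta$.

For (9), take $u_j=v_j\phi_j$. Then $y=\varphi+f$, where $\varphi_i=\phi_{n+i}$ and $\|f_i\|\le\delta$. The inputs are mutually orthogonal, and $|\langle u_j,y_i\rangle|\le\delta$. The matrix $Q=-X^{22}\succeq0$ has trace $\bar c$, so $\int\varphi^\top Q\varphi=\bar c$ and $\int f^\top Qf\le\bar c\,n\delta^2$. Hence

$$
\int y^\top Qy\ \ge\ \bar c+2\int\varphi^\top Qf\ \ge\ \bar c\,(1-2\sqrt n\,\delta).
$$

Lemma 1 with $T\to\infty$ now gives $0\le\sum_ja_jv_j^2+2\delta\bar b-(1-\eta)\bar c$, which implies (9).

Next, take $u_j=\phi_j+\phi_{n+i}$, with all other inputs zero. Each output $y_{i'}$ is within $2\delta$ of $\phi_{n+i'}+\phi_{2n+i+i'-j}$, and the last index exceeds $n+i$. Thus $\langle u_j,y_{i'}\rangle$ is within $2\sqrt2\,\delta\le\eta$ of $1$ if $i'=i$, and of $0$ otherwise. By Lm. 1,

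$$
0\le2a_j+2b_{ji}+2\eta\sum_{i'}|b_{ji'}|+\int y^\top X^{22}y .
$$

If $X^{22}\preceq0$, this gives (10). If $d=1$ and $X^{22}>0$, use $\|y\|^2\le\|u_j\|^2=2$ and $\eta\le1/2$ to obtain the last claim. ∎

The errors in Lm. 4 are proportional to $\bar b$, which a list may make arbitrarily large. The functional $\ell_2$ will absorb them.

**Proposition 5.** Let $1<K\le n$. Consider a list of $m<d\,F_n(K)$ valid supply rates for $\mathcal P_d$, which are admissible if $d=n$. Then the list fails to certify some network $\Sigma(i,\omega)$ with $\mathcal R=K^{-1/2}+n\varepsilon$.

*Proof:* We first choose the network. For each supply rate with $X^{22}\preceq0$, put $\hat a_j=a_j+n\eta(\bar b+\bar c)$. Since $\sum_jv_j^2\ge1/n$ on $\Delta_n$, (9) gives $\sum_j\hat a_jv_j^2\ge\bar c$ there.

By averaging over the exits, some exit $i$ satisfies
$$\sum_{r:\,\bar c_r>0}\frac{c_{ri}}{\bar c_r}\le \frac md<F_n(K).$$
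Corollary 1 then gives a single $v\in\Delta_n$ with $\sum_j\hat a_jv_j^2\ge Kc_i$ for all these supply rates. Set

$$
\omega_j=\frac{v_j}{\sqrt K}+\varepsilon,\qquad\tau=\frac{\varepsilon^2}{20n}.
$$

By (8), $\mathcal R=|\omega|_1=K^{-1/2}+n\varepsilon\le2$. By Lm. 3, it remains to show that $\ell_1+\tau\ell_2\ge0$ on the whole list.

Suppose that $X^{22}\preceq0$. Evaluating (9) at $\mathbf 1/n$ gives $\bar c\le\bar a+2\eta\bar b$, and so $\bar b+\bar c\le2(\bar a+\bar b)$. Since $\omega_j^2\ge v_j^2/K+\varepsilon^2$ and $\sum_jv_j^2\le1$,

$$
\ell_1(X)\ge\varepsilon^2\bar a-n\eta(\bar b+\bar c)\ge\varepsilon^2\bar a-2n\eta(\bar a+\bar b).
$$

Lemma 1 gives $\omega^\top X^{11}\omega\ge0$. Also $\mathbf 1^\top X^{22}\mathbf 1\ge-n\bar c$, and (10) gives $b_{ji}\ge|b_{ji}|-2(a_j+\eta\bar b)$. Therefore

$$
\ell_2(X)\ge2\varepsilon\bar b-8n(\bar a+\eta\bar b)-n\bar c\ge\varepsilon\bar b-10n\bar a,
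$$

where we used $10n\eta\le\varepsilon$. Combining the two bounds,

$$
\ell_1(X)+\tau\ell_2(X)\ge\Big(\frac{\varepsilon^2}2-2n\eta\Big)\bar a+\Big(\frac{\varepsilon^3}{20n}-2n\eta\Big)\bar b\ge0 .
$$

Finally, suppose that $d=1$ and $X^{22}>0$. Then $\ell_1(X)\ge\varepsilon^2\bar a+X^{22}$, and Lm. 4 gives $\ell_2(X)\ge-8(\bar a+X^{22})$. The claim follows from $8\tau\le\varepsilon^2\le1$. ∎

### C. The Overall Trade-off

Combining the two preceding subsections answers Q2.

**Theorem 1.** Let $n\ge2$.

1. If $\kappa\ge\sqrt n$, then $m^*(n,\kappa)=n$.
2. If $1<\kappa<\sqrt n$ and $D=(1-\kappa^{-2})^{-(n-1)/2}$, then
$$
\kappa\sqrt{n/e}\;D\ \le\ nF_n(\kappa^2)\ \le\ m^*(n,\kappa)\ \le\ C_0n^3D\ln(2nD).\tag{11}
$$
3. If lists may contain arbitrary valid quadratic supply rates, a loss $\kappa\in(1,\sqrt n)$ still requires size at least $F_n(\kappa^2)$.

In particular, $\kappa^*(n,m)=\infty$ for $m<n$, and $\kappa^*(n,n)=\sqrt n$. For each fixed $\kappa>1$, with or without the condition $X^{22}\preceq0$,

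$$
\lim_{n\to\infty}m^*(n,\kappa)^{1/n}=\frac{\kappa}{\sqrt{\kappa^2-1}} .
$$

*Proof:* Part 1 follows from Prop. 4 and from Prop. 3 with $\mathcal Q=\{\mathbf 1/n\}$. The upper bound in (11) follows from Props. 2 and 3.

For the lower bounds, take $K\in(\kappa^2,n]$ and then $\varepsilon$ so small that $K^{-1/2}+n\varepsilon<1/\kappa$. By Prop. 5, a scheme with loss $\kappa$ has size at least $dF_n(K)$. Here $d=n$ in Part 2 and $d=1$ in Part 3. Let $K\downarrow\kappa^2$. The remaining claims follow from (1). ∎

The polynomial gap in (11) matters when $m$ is itself polynomial in $n$. Merging entries into blocks removes its effect on the loss, and answers Q1.

**Theorem 2.** Let $h=\ln(m/n)$. As $h\to\infty$, uniformly in $n\ge2$,

$$
\kappa^*(n,m)=\Big(1+O\Big(\frac{\ln h}{h}\Big)\Big)\Big(1-(n/m)^{2/(n-1)}\Big)^{-1/2}.
$$

*Proof:* Put $\psi_n(t)=1-e^{-2t/(n-1)}$. This function is increasing and concave, with $\psi_n(0)=0$. Moreover, $D_n(K)=e^t$ exactly when $K=1/\psi_n(t)$. We must show that $(\kappa^*)^2\psi_n(h)=1+O(\ln h/h)$.

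For the lower bound, let $m^*(n,\kappa)\le m$ and $t=\ln D_n(\kappa^2)$. If $\kappa^2\ge n$, then $t\le1/2$. Otherwise, (11) and $\kappa^{-2}=\psi_n(t)\le4t/n$ give $e^h\ge e^t/\sqrt{4et}$. In both cases $t\le h+O(\ln h)$. By concavity,

$$
\kappa^2\psi_n(h)=\frac{\psi_n(h)}{\psi_n(t)}\ge\min\{1,h/t\}\ge1-O(\ln h/h).
$$

For the upper bound, put $t=h-8\ln h$. For large $h$ and any integer $2\le\nu\le h^3$, Prop. 2 gives a $1/\psi_\nu(t)$-cover of $\Delta_\nu$ of size at most

$$
C_0h^{-2}e^h\ln(2h^3e^h)\le e^h=m/n .
$$

If $n\le h^3$, take $\nu=n$. Proposition 3 and concavity give $(\kappa^*)^2\psi_n(h)\le h/t$.

If $n>h^3$, take $\nu=\lceil h^2\rceil$. Split $\mathbb N_n$ into $\nu$ nonempty blocks $J$ of size at most $L=\lceil n/\nu\rceil$. For each element $q'$ of the cover, set $q_j=q'_J/|J|$ for $j\in J$. Then

$$
\sum_j\frac{v_j^2}{q_j}\le L\sum_J\frac{(\sum_{j\in J}v_j)^2}{q'_J},
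$$

so these vectors form an $L/\psi_\nu(t)$-cover of $\Delta_n$. Now

$$
L=\frac n\nu\big(1+O(1/h)\big),\qquad\psi_\nu(t)=\frac{2t}\nu\big(1+O(1/h)\big),\qquad\psi_n(h)\le\frac{2h}{n-1}.
$$

Proposition 3 gives $(\kappa^*)^2\psi_n(h)\le(h/t)(1+O(1/h))$, as required. ∎

### D. Groups Without Interior Nodes

We now turn to the setting of [4], where every node is both an entry and an exit. Let $\mathcal S_n$ be the star with hub $0$ and leaves $j\in\mathbb N_n$:

$$
\dot x_j=-x_j+(1-x_j)u_j,\qquad \dot x_0=-x_0+(1-x_0)\Big(u_0+\sum_jx_j\Big),\qquad y=x .
$$

For $\omega\in\mathbb R^n_{\ge0}$, let $M(\omega)$ connect two copies of $\mathcal S_n$, with each hub infecting leaf $j$ of the other copy at rate $\omega_j$. This network has $\mathcal R=|\omega|_1$.

**Theorem 3.** Let $\kappa>1$, and let both copies of $\mathcal S_n$ use the same list of $m$ admissible supply rates.

1. Suppose that all blocks $X^{kl}$ are diagonal, with arbitrary storage functions. If $\kappa^2\le n$ and $m<F_n(\kappa^2)$, then there is $v\in\Delta_n$ such that $M(v/\kappa)$ is not certified.
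2. Suppose that the storage functions have the form $\frac12\sum_k\pi_kx_k^2$, with arbitrary blocks $X^{kl}$. If $16\kappa^2\le n$ and $m<F_n(16\kappa^2)$, then there is $v\in\Delta_n$ such that no $M\ge M(v/\kappa)$ is certified.

*Proof:* In Part 1, write $S=\sum_{k=0}^n(a_ku_k^2+2b_ku_kx_k-c_kx_k^2)$ and $\tilde a_j=a_j+2b_j-c_j$. For $v\in\Delta_n$, the constant input $u=(0,v)$ has $Gu=(1,v)$. Lemma 1 therefore gives $\sum_j\tilde a_jv_j^2\ge c_0\ge0$.

By Co. 1, with $c_r=\bar c_r=c_{r0}$, some $v\in\Delta_n$ satisfies $\sum_j\tilde a_jv_j^2\ge\kappa^2c_0$ for the whole list. Put $\omega=v/\kappa$, and give both copies the output $(1,\omega)$. Both inputs are then $(0,\omega)$. Each supply rate takes the value $\sum_j\tilde a_j\omega_j^2-c_0\ge0$, so (5) fails.

In Part 2, $\pi_k\ge0$. Scaling $(u,x)$ to zero in the dissipation inequality gives, for all $u,x\ge0$,

$$
S(u,x)\ge W(u,x)\triangleq\pi_0x_0\Big(u_0-x_0+\sum_jx_j\Big)+\sum_j\pi_jx_j(u_j-x_j).
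$$

Since $X^{22}\preceq0$, we have $W(0,x)\le0$. At $x=(1,2v)$, this reads $\sum_j4\pi_jv_j^2\ge\pi_0$ for all $v\in\Delta_n$. By Co. 1, some $v\in\Delta_n$ satisfies $\sum_j4\pi_jv_j^2\ge16\kappa^2\pi_0$ for the whole list.

Put $\omega=v/\kappa$, and give both copies the output $(1,\omega/2)$. If $M\ge M(\omega)$, then $u_0\ge0$ and $u_j\ge\omega_j$. Each supply rate is therefore at least $-\pi_0+\sum_j\pi_j\omega_j^2/4\ge0$, so (5) fails. ∎

The supply rates (6) meet the assumptions of both parts. Hence, for diagonal supply rates, which are the kind used in the simulations of [4], the exponential rate of Th. 1 remains exact without interior nodes. Part 2 covers the full-block group LMI of [4] at the price of a factor $4$ in $\kappa$. We do not claim that this factor is sharp.

The design problem of [4] includes the hard constraint $M\ge(1-\delta_l)\bar M$, where $\bar M$ is the nominal inter-group matrix. Part 2 has the following consequence for it.

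**Corollary 2.** Let $\delta_l\in[0,1)$ and $K=64/(1-\delta_l)^2\le n$. For every list of $m<F_n(K)$ supply rates as in Part 2 of Th. 3, there is a nominal network of two stars with $\mathcal R=1/2$ for which no $M\ge(1-\delta_l)\bar M$ is certified. For $m=1$, this holds whenever $\delta_l<1-8/\sqrt n$.

*Proof:* Apply Part 2 with $\kappa=2/(1-\delta_l)$, and take $\bar M=M(v/2)$. Then $(1-\delta_l)\bar M=M(v/\kappa)$. The last claim follows from (1). ∎

**Remark 4.** The cost comes from fixing finitely many quadratic supply rates in advance. If the vectors $q^i$ in Prop. 3 may be chosen after $M$ is known, every network with $\mathcal R<1$ is certified. Alternatively, with $z$ as in Lm. 2, the storage function $z^\top x$ gives the linear supply rate $\sum_jG_{ij}u_j-y_i$. As is known [9], [10], these $n$ supply rates lose nothing. When $\mathcal R<1$, the multipliers $\mathbf 1^\top(I-\mathbf GM)^{-1}$ combine them into $-\mathbf 1^\top y$.

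## VI. Numerical Values

Table I evaluates the lower bound $nF_n(\kappa^2)$ in (11). No simulation is involved.

**Table I.** Lower bounds on the number $m^*(n,\kappa)$ of supply rates per group.

| | $\kappa=2$ | $\kappa=1.5$ | $\kappa=1.1$ |
|---|---|---|---|
| $n=10$ | $15$ | $42$ | $5.7\times10^3$ |
| $n=30$ | $435$ | $2.5\times10^4$ | $3.9\times10^{11}$ |
| $n=100$ | $1.8\times10^7$ | $3.9\times10^{13}$ | $2.9\times10^{38}$ |

For $n=100$, the explicit list of $100$ supply rates (6) with $q=\mathbf 1/n$ guarantees one tenth of the true margin. No scheme of that size guarantees more. Guaranteeing one half of the margin requires over eighteen million supply rates.

## VII. Conclusion

We determined how far non-iterative dissipativity analysis of directed SIS networks can be improved by giving each group more static quadratic supply rates. With negative semidefinite output blocks, $n$ supply rates achieve the optimal loss $\sqrt n$ for their number. Polynomially many improve this only by a factor of order $\sqrt{\log n}$, and a fixed loss $\kappa$ needs a list that grows at the exponential rate $\kappa/\sqrt{\kappa^2-1}$.

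These are worst-case results. They do not cover dynamic supply rates or networks restricted to symmetric contacts. For groups without interior nodes, the case in which both the supply rates and the storage functions are unstructured also remains open.
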